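# Identifying a Dense Graphon Network from a Vanishing Fraction of Its Nodes under a Known Generic Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of an entire network, including the edges among hidden nodes, from stationary graph signals recorded on a subset of its $N$ nodes. The network is unweighted and is sampled from an unknown Lipschitz graphon bounded away from 0 and 1. The signals are Gaussian and are generated by a known polynomial graph filter of fixed order at least two. For almost every such filter, we prove that polynomially many signals on $CN\log\log N/\sqrt{\log N}$ nodes determine the network with high probability, up to the labels of the hidden nodes. With $cN/\sqrt{\log N}$ nodes, no number of signals suffices. We also study separately recorded disjoint subsets of sizes $n_k$ that cover $o(N)$ nodes. Their signals carry a vanishing fraction of the entropy of the network when $\sum_k n_k^2\ll N^2/\log N$, and almost all of it when $\sum_k n_k^2\gg N^2/\log N$. The results are information-theoretic, and we do not provide an efficient algorithm.

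## I. Introduction

Networks describe interactions in neural, social, and physical systems. When the interactions cannot be measured, they are inferred from data on the nodes [1], [2]. Such data rarely cover the whole system. For example, a neural recording reaches a small set of cells whose activity is shaped by many more that are never seen.

Navarro and Segarra [3] proposed inferring several networks jointly under the assumption that they are sampled from one graphon. In their experiments on neural data, these networks are subgraphs of a single larger network, induced by subsets of neurons that are treated as separately measured. This setting raises a basic question. Does a recording on one subset say anything about the rest of the network beyond the graphon, and if so, how large must the subset be?

We answer this question for dense graphon networks and Gaussian signals generated by a known, generic filter of fixed order. The critical size is about $N/\sqrt{\log N}$. Well below it, the signals do not improve on guessing the edges from the graphon. Slightly above it, they *determine every edge*, although almost all nodes are hidden. Under the assumptions of Section III, our contributions are as follows:

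1. We show that $CN\log\log N/\sqrt{\log N}$ observed nodes suffice for *exact recovery of the whole network*, without knowledge of the graphon or the latent points.
2. We prove a converse that matches this bound up to a factor of order $\log\log N$.
3. We show that separately recorded subsets contribute information through the sum of their *squared* sizes.
4. As a step of independent interest, we prove that a random $n\times m$ binary matrix can be recovered from its Gram matrix, up to column order, when $m/\sqrt{\log m}\ll n\le m$.

Section II gives background and related work, and Section III states the problem. The thresholds are presented in Section IV, and the estimator is developed in Section V. Section VI concludes, and the appendices contain the proofs.

## II. Preliminaries

### A. Notation

For a matrix $X$, we write $X_G$ for its rows in $G$ and $X^J$ for its columns in $J$. A vector or matrix is *ternary* if its entries lie in $\{0,\pm1\}$. The *weight* of a vector is its number of nonzero entries. Entropy, mutual information, and relative entropy are denoted by $H$, $I$, and $\mathrm{KL}$, in nats. The positive constants $c,C$ may change from line to line and depend only on the model constants $p,\Lambda,d$ below. The abbreviation w.h.p. means with probability $1-o(1)$, uniformly over graphons and latent points.

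### B. Graph Signal Processing

Let $S\in\{0,1\}^{N\times N}$ be the adjacency matrix of an undirected graph without self-loops. A graph filter of order $d$ is
$$F=\sum_{l=0}^d h_l\,(S/\nu)^l, \tag{1}$$
where the normalization $\nu$ is an integer between $1$ and $N$. Filtering white noise by $F$ gives a stationary graph signal with covariance $F^2$.

### C. Graphons

A graphon is a symmetric function $\mathcal W:[0,1]^2\to[0,1]$. Given latent points $\zeta_1,\dots,\zeta_N$, edges are drawn independently with probabilities $P_{ij}=\mathcal W(\zeta_i,\zeta_j)$. We call $P$ the probability matrix. We allow arbitrary latent points, so Lipschitz graphons also cover stochastic block models with a fixed number of blocks.

### D. Related Work

**Inference with hidden nodes.** Sparse plus low-rank methods for graphical models [4] and for stationary signals [5], [6] estimate the observed subgraph when the hidden nodes are few. For diffusions on random graphs, the observed subgraph can be learned under weaker conditions [7]. Edges among hidden nodes can be recovered in locally tree-like models [8]. We know of no earlier result that recovers a dense network from a filter of fixed order when almost all nodes are hidden.

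**Reconstruction from counts.** Almost every graph is determined by its walk matrix [9] and by its generalized spectrum [10]. Both involve walks of length of order $N$, whereas we use walks of length at most three. A graph can also be reconstructed from $O(N^2/\log N)$ designed additive queries [11]. Our measurements cannot be designed. They have the form $BDB^\top$, which was studied for sparse $D$ and known $B$ in [12]. Here $D$ is dense and $B$ is unknown.

**Binary factorization.** A random $n\times m$ sign matrix is determined by its column span, up to column order and signs, when $m$ is somewhat smaller than $n$ [13]. The tractable factorization method of [14] requires $m=O(\sqrt n)$. For noisy data with $m$ proportional to $n$, a transition to factorization is predicted by mean-field arguments in [15]. We need exact uniqueness when $m/n\to\infty$, where the span carries no information.

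## III. Problem Statement

Let $\mathcal O_1,\dots,\mathcal O_K$ be fixed disjoint node sets of sizes $n_k$. Put $n=\sum_k n_k$, and call the other $m=N-n$ nodes hidden. For each $k$ we observe the restrictions to $\mathcal O_k$ of $r_k$ signals. All signals are independent given $S$, and $\mathcal Y$ denotes the collected observations.

**Problem 1.** *Given $\mathcal Y$ and $N$, find $S$ up to a relabeling of the hidden nodes, under the following assumptions.*

- *(AS1) The graphon is $\Lambda$-Lipschitz with values in $[p,1-p]$. The constants $\Lambda$ and $p>0$ are known, while the graphon and the latent points are not.*
- *(AS2) The signals are $\mathcal N(0,F^2)$, with $F$ as in (1). The order $d\ge2$ and the coefficients $h$ are fixed, and $h$ and $\nu$ are known.*
- *(AS3) The vector $h$ lies outside a Lebesgue-null subset of $\mathbb R^{d+1}$, and $r_k\ge N^{C_d}$. The null set and $C_d$ depend only on $d$ and are specified in Appendix A.*

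## IV. Recovery Thresholds

### A. One Observed Subnetwork

**Theorem 1.** *Let $K=1$ and assume (AS1)–(AS3).*

*(a) If $n\sqrt{\log N}/N\to\infty$, some estimator w.h.p. recovers all edges with an observed endpoint, up to a relabeling of the hidden nodes.*

*(b) There is a constant $C$ such that, if*
$$n\ge C\,\frac{N\log\log N}{\sqrt{\log N}},$$
*some estimator w.h.p. recovers $S$ exactly, up to a relabeling of the hidden nodes.*

### B. Multiple Observed Subnetworks

Let $\operatorname{err}(\hat S)$ be the fraction of node pairs on which $\hat S$ and $S$ differ, minimized over all relabelings. In the next two results, $P$ is fixed and $K$ may grow with $N$.

**Theorem 2.** *Assume (AS1) and (AS2). For every $h$ and any numbers of signals, $I(S;\mathcal Y)\le C\sum_k n_k^2\log N$. Every estimator, even one that knows $P$, satisfies*
$$\mathbb E\operatorname{err}(\hat S)\ge \binom N2^{-1}\sum_{i<j}\min(P_{ij},1-P_{ij})-\frac CN\sqrt{\Big(N+\sum_k n_k^2\Big)\log N}.$$
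*There is $c>0$ such that $\Pr(\operatorname{err}(\hat S)=0)\to0$ whenever $\sum_k n_k^2\le cN^2/\log N$.*

The first term on the right is the error of guessing each edge from the graphon. With $K=1$, Theorem 2 is the converse to Theorem 1(b).

**Theorem 3.** *Assume (AS1)–(AS3) and $n=o(N)$. If $N^{-2}\log N\sum_k n_k^2\to\infty$, then $H(S\mid\mathcal Y)=o(N^2)$.*

**Proofs of Theorems 1–3.** See Appendix A.

Note that $H(S)$ is of order $N^2$. For example, take about $\log^{3/4}N$ subsets, each of size about $N/\log^{4/5}N$. Each recording carries a vanishing fraction of $H(S)$, while together they carry almost all of it. Theorem 3 concerns information and does not assert that the edges can be estimated.

### C. Assumptions

**Signal model.** The condition $d\ge2$ is necessary for Theorem 1(b), since for $d=1$ the observed covariance does not involve the edges among hidden nodes. We use (AS3) and knowledge of $h$ only to separate the powers of $S$ within $F^2$.

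**Network structure.** It is essential that the edges are unweighted. Each observed pair supplies a bounded number of integers, carrying $O(\log N)$ bits, against order $N^2$ unknown bits. Our task is to show that these integers are far from redundant and can be decoded without ambiguity.

## V. Estimator Development

Order the observed nodes first and write
$$S=\begin{bmatrix}A&B\\ B^\top&D\end{bmatrix},\qquad B\in\{0,1\}^{n\times m},\qquad L=\frac{n\sqrt{\log m}}m .$$

### A. From Signals to Walk Counts

**Proposition 1.** *Under (AS2) and (AS3), the $\mathcal O_k\times\mathcal O_k$ blocks of $S$, $S^2$, and $S^3$ can w.h.p. be recovered for all $k$.*

For $K=1$ these blocks are
$$A,\qquad A^2+BB^\top,\qquad A^3+ABB^\top+BB^\top A+BDB^\top. \tag{2}$$
Hence we obtain $A$, $BB^\top$, and $BDB^\top$.

In the remaining propositions we assume (AS1) and $n\le m$. In Propositions 2 and 4, $P$ is drawn from an arbitrary finitely supported prior that the estimator may use, and the error bounds are uniform in the prior. A minimax argument will remove the prior.

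### B. Edges Between Observed and Hidden Nodes

**Proposition 2.** *If $L\to\infty$, then $B$ can w.h.p. be recovered from $BB^\top$ up to column order.*

The proof, in Appendix C, rests on the fact that a second factorization can be described with $o(n^2)$ bits once $B$ is given. This is too little information to correlate most pairs of rows. The two factorizations must then be related by an approximate isometry of the cube.

### C. Edges Among Hidden Nodes

Let $B_k$ consist of the rows of $B$ in $\mathcal O_k$.

**Proposition 3.** *There is $c>0$ such that, with $y_k=c(n_k-1)\sqrt{\log m}/m$, for fixed $P$ and large $m$,*
$$H\big(D\mid B,\{B_kDB_k^\top\}_k\big)\le m^2\prod_k(1+y_k)e^{-y_k}+m^{7/4}.$$

**Proposition 4.** *If $L\ge C\log\log m$ with $C$ large enough, then $D$ can w.h.p. be recovered from $B$ and $BDB^\top$.*

Both are proved in Appendix D. A direct union bound is not available, since there are $e^{\Theta(m^2)}$ candidates for $D$ and $B$ may contain only $o(m^2)$ random bits. We instead pass through $DB^\top$ modulo an integer $q\approx e^{\sqrt{\log m}}$. The walk counts reveal this matrix, and this matrix reveals $D$. The choice of $q$ balances the rates of the two steps.

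## VI. Conclusion and Future Work

For dense Lipschitz graphons and Gaussian signals from a known generic filter of fixed order, we located the number of nodes needed for exact recovery within a factor of order $\log\log N$. We also identified the scale at which separate recordings jointly hold almost all of the information in the network. Open directions include: i) removing the $\log\log N$ factor, ii) allowing an unknown filter, iii) exact recovery from many small subsets, and iv) deciding whether efficient recovery is possible.

## Appendix A. Proofs of Proposition 1 and Theorems 1–3

**Proof of Proposition 1.** For $z\in\mathbb Z^{2d+1}$, let $Q_z(h)=\sum_{a,b}z_{a+b}h_ah_b$. If $z\ne0$, this quadratic form has modulus at least $1$ at some unit vector. Integrating along lines in that direction shows that, inside a fixed ball, $\{|Q_z|\le t\}$ has measure $O(\sqrt t)$. The series $\sum_{z\neq0}\|z\|_\infty^{-2d-2}$ converges. By the Borel–Cantelli lemma, almost every $h$ therefore satisfies
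$$|Q_z(h)|\ge c(h)\|z\|_\infty^{-4d-4}\quad\text{for all }z\ne0,$$
with $c(h)>0$. The exceptional vectors form the null set in (AS3).

We have $\nu^{2d}(F^2)_{ij}=Q_z(h)$ for the integers $z_l=\nu^{2d-l}(S^l)_{ij}\in[0,N^{2d}]$. Distinct vectors in this range give values separated by $c(h)N^{-2d(4d+4)}$. Each sample covariance entry has variance $O_h(N^{4d}/r_k)$. For $C_d$ large enough, Chebyshev's inequality shows that rounding to the nearest possible value w.h.p. returns every $z$. ∎

**Proof of Theorem 1.** Let $n_0=\lceil CN\log\log N/\sqrt{\log N}\rceil$, and suppose first that $n\le n_0$. The triple (2) takes finitely many values, so the randomized estimators based on it form a compact convex set on which the error probability is linear. By the minimax theorem, it suffices to bound the Bayes error uniformly over finitely supported priors on $P$.

We may take the prior to be invariant under relabeling of the hidden nodes, since such a relabeling affects neither (2) nor the success event. Proposition 2 gives (a). For (b), put the recovered columns in uniformly random order. Applying this order to $(B,D)$ preserves its law, so Proposition 4 applies.

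If $n>n_0$, apply (b) to $n_0$ of the observed nodes. W.h.p. all other nodes have distinct neighborhoods within this set. The remaining observed nodes can then be recognized from $A$. ∎

**Proof of Theorem 2.** The law of $\mathcal Y$ depends on $S$ only through the observed blocks of $S,\dots,S^{2d}$. These take at most $e^\Xi$ values, where $\Xi=C\sum_kn_k^2\log N$. Thus $I(S;\mathcal Y)\le\Xi$.

Let $\tilde S$ be the optimally relabeled estimate. Since the edges are independent,
$$\sum_{i<j}I(S_{ij};\tilde S)\le I(S;\tilde S)\le\Xi+\log N!.$$
Pinsker's inequality gives
$$\Pr(\tilde S_{ij}\ne S_{ij})\ge\min(P_{ij},1-P_{ij})-\sqrt{I(S_{ij};\tilde S)/2}.$$
Averaging over pairs proves the error bound. Finally, the probability of exact recovery is at most $e^\Xi N!(1-p)^{\binom N2}$. ∎

**Proof of Theorem 3.** By Proposition 1 and Fano's inequality, the observed blocks of $S^3$ have entropy $o(N^2)$ given $\mathcal Y$. Also $H(A,B)\le nN=o(N^2)$. These blocks and $(A,B)$ determine every $B_kDB_k^\top$. Since $\sum_ky_k^2\to\infty$, the product in Proposition 3 tends to zero. ∎

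## Appendix B. Auxiliary Lemmas

We use three standard facts.

**(F1)** A vector with independent coordinates, each having atoms of mass at most $\alpha$, lies in a fixed affine subspace of codimension $j$ with probability at most $\alpha^j$. Indeed, some $j$ coordinates are determined by the others [13].

**(F2)** A sum of $w$ independent two-valued variables, each taking both values with probability at least $p$, has atoms of mass at most $C/\sqrt w$ when their two values are at distance $1$ or $2$ [16].

**(F3)** Every prior on $P$ satisfies $I(S;P)\le CN\log N$. To see this, round the latent points and graphon values to precision $N^{-1/2}$. This produces $e^{O(N\log N)}$ models, and every model in (AS1) is within relative entropy $O(N)$ of one of them. Comparing with their uniform mixture gives the bound.

Set
$$X=2B-\mathbf 1\mathbf 1^\top,\qquad k_0=m/\log^2m,\qquad \phi(\kappa)=\kappa\log(e/\kappa).$$

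**Lemma 1 (Typical matrices).** *There is $c_0\in(0,1/4)$ such that, for $L\ge1$, the following hold w.h.p.*

*(a) $\|X-\mathbb E[X\mid P]\|_{\rm op}\le C\sqrt m$.*

*(b) If $|G|\ge(1-c_0)n$, any collection of at most $2k_0$ columns of $X_G$, or of $B_G$, is linearly independent. For $X_G$, the only sign vectors in the span of such a collection are its columns and their negatives.*

*(c) For each $\kappa=2^{-t}\in[\log^{-11}m,1]$, every ternary vector of weight between $\sqrt m$ and $2\kappa m$ is orthogonal to fewer than $r(\kappa)=\lceil C\phi(\kappa)m/\log m\rceil$ rows of $X$.*

*(d) If $|J|\le k_0$, $v$ is ternary, and $Bv\in\operatorname{span}B^J$, then $v$ is supported in $J$.*

**Proof of Lemma 1.** Condition on $P$. Part (a) is the usual norm bound for independent, bounded, centered entries [17, Sec. 4.4].

For (b), there are $e^{o(n)}$ column sets and at most $e^{\phi(c_0)n}$ sets $G$. Linear independence follows from (F1) when $c_0$ is small. Next suppose that $X_Gv$ is a sign vector, where $v$ has weight $k$ with $2\le k\le2k_0$. Then $v$ is determined by its support, by $k$ rows, and by $k$ signs, and these can be chosen in $e^{o(n)}$ ways. Given those rows, any other row $x$ satisfies $\langle x,v\rangle\in\{\pm1\}$ with probability at most $1-p^2$, because varying two coordinates produces at least three values. A union bound completes (b).

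For (c), there are $e^{O(\phi(\kappa)m)}$ vectors. By (F2), each is orthogonal to $r=r(\kappa)$ rows with probability at most $\binom nr(Cm^{-1/4})^r\le m^{-r/5}$.

For (d), we may set $v$ to zero on $J$. Nonzero vectors of weight at most $\sqrt m$ are excluded by (b). For larger weight, condition on $B^J$. Then (F1) and (F2) give probability at most $(Cm^{-1/4})^{n-k_0}$, against at most $6^m$ pairs $(J,v)$. ∎

By (b) and (c), no nonzero ternary vector is orthogonal to $(1-c_0)n$ rows of $X$.

**Lemma 2 (Low-rank changes).** *Let $Y$ be $B$ or $D$, and let $\ell=\lceil\log m\rceil$. W.h.p. the following holds for all $\varrho\ge1$. Suppose that $\operatorname{rank}E\le\varrho$ and that $Y+E$ is a $0/1$ matrix, which is an adjacency matrix when $Y=D$. Then the nonzero entries of $E$ can be covered by $\varrho\ell^3$ rows and $2\varrho\ell^6$ columns.*

**Proof of Lemma 2.** Let $G_1$ be the set of all rows. For $t\le\ell^3$, let $R_t\subseteq G_t$ index a basis of the rows of $E_{G_t}$, and put $G_{t+1}=G_t\setminus R_t$. At most $\varrho\ell^3$ rows are removed.

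Consider a column that is nonzero on $G_{\ell^3+1}$, and let $w_t$ be its weight on $G_t$. Since $1\le w_t\le m$, some $t$ satisfies $w_{t+1}\ge(1-\ell^{-2})w_t$. The column then has weight at most $w_t/\ell^2$ on $R_t$. It is nonzero there, so $w_t\ge\ell^2$. Classify these columns by $t$ and by the power of two $s$ with $s\le w_t<2s$. There are at most $2\ell^4$ classes, and $s\ge\ell^2/2$.

Suppose that one class contains $k=\varrho\ell^2$ columns. Set them to zero outside $G_t$. Their span has dimension at most $\varrho$, and restriction to $R_t$ is injective on it. They can therefore be described by $R_t$, a basis chosen among them, their indices, and their restrictions to $R_t$. The logarithm of the number of descriptions is at most
$$C(\varrho\ell+\varrho s\ell+k\ell+ks/\ell)\le Cks/\ell.$$
Each nonzero entry of $E$ fixes an entry of $Y$. A given description is thus compatible with $Y$ with probability at most $(1-p)^{ks/2}$. Summing over $s$ and $\varrho$ shows that w.h.p. no class has $k$ columns. ∎

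## Appendix C. Proof of Proposition 2

The proof combines conditioning on random coordinates [18], Marton's sequential coupling [19], and the dictatorship argument of Friedgut, Kalai, and Naor [20].

The diagonal of $BB^\top$ equals $B\mathbf 1$, so $BB^\top$ determines both $XX^\top$ and $X\mathbf 1$. Draw $(P',X')$ from the posterior given $XX^\top$, conditionally independently of $(P,X)$. The two pairs have the same law, and $X'X'^\top=XX^\top$.

We show that w.h.p. $X'=X\Pi$ for a signed permutation matrix $\Pi$. This suffices. By Lemma 1, there is then a unique sign vector $\sigma$ with $X'\sigma=X\mathbf 1$, and $X'\operatorname{diag}(\sigma)$ equals $X$ up to column order.

**Lemma 3 (Halving the error).** *Let $L\ge1$ and $\kappa=2^{-t}\in[\log^{-11}m,1]$. Let $\mathcal E$ be an event of probability at least $1/2$ on which $X$ and $X'$ satisfy Lemma 1. Suppose that on $\mathcal E$ there are a random signed permutation $\Pi$ and a random set $G$, with $|G|\ge(1-c_0/2)n$, such that every row of $(X'-X\Pi)_G$ has weight at most $\kappa m$.*

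*Then there are a signed permutation $\Pi^*$ and a set $G^*\subseteq G$ such that every row of $(X'-X\Pi^*)_{G^*}$ has weight at most $\kappa m/2$, and*
$$\mathbb E\big[\,|G\setminus G^*|\ \big|\ \mathcal E\big]\le Cn\big(\kappa^{1/4}/L+\log^{-1/5}m\big).$$

**Proof of Lemma 3.** Write $x_i,x_i'$ for the rows of $X,X'$. Put
$$\varepsilon=\phi(\kappa)^2/L^2,\qquad \xi=\varepsilon^{3/4}+\sqrt{\varepsilon n/m}.$$

*Step 1: A short description of $X'$.* There is $R\subseteq G$ of size $r(\kappa)$ such that neither $X_R$ nor $X'_R$ annihilates a nonzero ternary vector of weight at most $2\kappa m$. For weights at least $\sqrt m$, any such $R$ works by Lemma 1(c). By Lemma 1(b), each lighter vector is nonorthogonal to at least $c_0n/2$ rows in $G$. A random $R$ therefore handles all lighter vectors with positive probability.

For $i\in G$ we have $X_Rx_i=X'_Rx_i'$. Hence $x_i$ and $x_i'$ determine each other given
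$$\mathcal Z_0=(P,P',\Pi,G,R,X_R,X'_R).$$
Let $T$ record whether $\mathcal E$ holds and, if so, the values of $\Pi$, $G$, $R$, and $(X'-X\Pi)_R$. By (F3) and counting,
$$I(X;P',T\mid P)\le I(X';P')+H(T)\le C\big(m\log m+r(\kappa)\phi(\kappa)m\big)\le C\varepsilon n^2 .$$

From now on we condition on $\mathcal E$. By the chain rule, the law of $X_{G\setminus R}$ given $\mathcal Z_0$ has expected relative entropy at most $C\varepsilon n^2$ from its product law under $P$. The same holds for $X'$ and $P'$.

*Step 2: Nearly independent pairs.* Reveal the rows in $G\setminus R$ in random order. Let $\delta_t$ be the expected relative entropy of the $t$-th row, given $\mathcal Z_0$ and the earlier rows, from its product law. The difference $\delta_{t+2}-\delta_{t+1}$ is the conditional mutual information between two random rows after $t$ have been revealed. In particular, $\delta_t$ is nondecreasing.

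We have $\sum_{t\le3n/4}\delta_t\le C\varepsilon n^2$. Some $t\le n/4$ therefore satisfies
$$\delta_{t+1}\le C\varepsilon n,\qquad \delta_{t+2}-\delta_{t+1}\le C\varepsilon. \tag{3}$$
The first bound also holds for $X'$, since corresponding rows determine each other.

Let $\mathcal Z$ consist of $\mathcal Z_0$ and these $t$ rows with their indices. Let $J$ be the set of remaining rows in $G\setminus R$, so $|J|\ge n/2$. Given $\mathcal Z$, choose $i,j\in J$ independently and uniformly. Then draw $(x_i,x_i')$ and $(x_j,x_j')$ *independently* from their conditional laws, even when $i=j$. Let $\tilde{\mathbb E}$ denote expectation over this experiment, including $\mathcal Z$.

Let $\mathcal N$ be the event that $i=j$ or $\langle x_i,x_j\rangle\ne\langle x_i',x_j'\rangle$. For $i\ne j$, this event is null under the true joint law. Its probability under the product law is thus at most the mutual information of the two rows. By (3) and $\varepsilon\ge1/n$, we get $\tilde{\mathbb E}1_{\mathcal N}\le C\varepsilon$.

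Given $\mathcal Z$, couple $x_i$ to a vector $x_i^0$ with the product law by coupling the coordinates optimally, one after another. Let $\tau_k$ be the total variation distance at step $k$. A mismatch occurs only at a value whose conditional probability exceeds its product probability, which is at least $p$. Hence
$$\Pr(x^0_{ik}\ne x_{ik}\mid x_i,\mathcal Z)\le\tau_k/p.$$
Put $w_i=x_i-\mathbb E[x_i^0\mid x_i,\mathcal Z]$. Pinsker's inequality, the chain rule, and (3) give
$$\tilde{\mathbb E}\|w_i\|^2\le C\varepsilon n,\qquad \tilde{\mathbb E}\|x_i-x_i^0\|^2\le C\sqrt{\varepsilon nm}. \tag{4}$$
The same construction applies to $x_i'$.

*Step 3: Agreement in mean square.* Let $\bar x_i$ be the mean of $x_i$ under $P$. Write $u_i=x_i-\bar x_i=v_i+w_i$, which defines $v_i$, and use primes for $X'$. Consider
$$\Psi=\langle x_i,x_j\rangle-\langle x_i',x_j'\rangle-\gamma_{ij}1_{i=j},\qquad \gamma_{ij}=\langle\bar x_i,\bar x_j\rangle-\langle\bar x'_i,\bar x'_j\rangle .$$
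This variable vanishes off $\mathcal N$. It is a signed sum of $\gamma_{ij}1_{i\ne j}$, the terms
$$\langle u_i,\bar x_j\rangle,\quad\langle\bar x_i,u_j\rangle,\quad\langle v_i,u_j\rangle,\quad\langle w_i,v_j\rangle,\quad\langle w_i,w_j\rangle,$$
and their primed versions.

All terms except $\langle w_i,w_j\rangle$ and its primed version have eighth moment $O(m^4)$, for the following reasons.

- Each of the first two involves only one sampled row. In the original model it is a centered sum of $m$ independent bounded variables. Conditioning on $\mathcal E$ and restricting the indices to $J$ costs a constant factor.
- For $i\ne j$, equality of the Gram matrices expresses $\gamma_{ij}$ in the original model as a difference of two such sums.
- For the third and fourth terms, $v_i$ is a conditional expectation of $x_i^0-\bar x_i$. Jensen's inequality gives $\mathbb E[\langle v_i,a\rangle^8\mid\mathcal Z]\le C\|a\|^8$ for every fixed $a$, and the other factor has norm $O(\sqrt m)$.

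For the last term, let $\Sigma_w=\tilde{\mathbb E}[w_iw_i^\top\mid\mathcal Z]$, and define $\Sigma_u,\Sigma_v$ likewise. Lemma 1(a) gives $\|\Sigma_u\|_{\rm op}\le Cm/n$, and Jensen's inequality gives $\|\Sigma_v\|_{\rm op}\le1$. Hence $\|\Sigma_w\|_{\rm op}\le Cm/n$. By (4),
$$\tilde{\mathbb E}\langle w_i,w_j\rangle^2=\tilde{\mathbb E}\operatorname{tr}\Sigma_w^2\le C\varepsilon m.$$
Hölder's inequality on $\mathcal N$ now gives $\tilde{\mathbb E}\Psi^2\le C\varepsilon^{3/4}m$.

Let $z_i=x_i-\mathbb E[x_i\mid\mathcal Z]$, and define $z_i'$ likewise. Centering in each of the two samples, given $(\mathcal Z,i,j)$, is an orthogonal projection. Applying it to $\Psi$ yields
$$\tilde{\mathbb E}\big(\langle z_i,z_j\rangle-\langle z_i',z_j'\rangle\big)^2\le C\varepsilon^{3/4}m. \tag{5}$$

*Step 4: An approximate isometry.* Fix $\mathcal Z$. Let $\Gamma,\Gamma'$ be the positive operators with kernels $\langle z_i,z_j\rangle$ and $\langle z_i',z_j'\rangle$ on the $L^2$ space of one index and its sample. By the orthogonal Procrustes formula, with $\|\cdot\|_*$ the trace norm,
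$$\min_{Q^\top Q=I}\tilde{\mathbb E}\big[\|z_i'-Qz_i\|^2\mid\mathcal Z\big]=\operatorname{tr}\Gamma+\operatorname{tr}\Gamma'-2\|\Gamma^{1/2}\Gamma'^{1/2}\|_*\le\|\Gamma^{1/2}-\Gamma'^{1/2}\|_{\rm HS}^2 .$$
For $\lambda,\lambda'\ge0$,
$$(\sqrt\lambda-\sqrt{\lambda'})^2\le\tfrac2p(\lambda-\lambda')^2+\lambda1_{\lambda<p/2}+\lambda'1_{\lambda'<p/2}.$$
Expanding in the two eigenbases bounds the minimum by $C(\|\Gamma-\Gamma'\|_{\rm HS}^2+k+k')$. Here $k$ counts the eigenvalues below $p/2$ of $\tilde{\mathbb E}[z_iz_i^\top\mid\mathcal Z]$, and $k'$ is its primed analogue.

Project onto this $k$-dimensional eigenspace. The projection of $x_i^0$ has total variance at least $2pk$, so
$$2pk\le pk+2\,\tilde{\mathbb E}\big[\|x_i-x_i^0\|^2\mid\mathcal Z\big].$$
The same holds for $k'$. By (4) and (5), there are a $\mathcal Z$-measurable orthogonal matrix $Q$ and vectors $a_i$ such that
$$\tilde{\mathbb E}\|x_i'-Qx_i^0-a_i\|^2\le C\xi m. \tag{6}$$

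*Step 5: Rounding to a signed permutation.* Fix $\mathcal Z$, $i$, and a coordinate $l$. Let $f=(Qx_i^0+a_i)_l$ and $\eta=\mathbb E[(f-x'_{il})^2\mid\mathcal Z]$, and suppose that $\eta$ is below a small constant. Then $\|f^2-1\|_1\le C\sqrt\eta$.

The $L^1$ and $L^2$ norms of a quadratic polynomial in independent bits with probabilities in $[p,1-p]$ are comparable, by hypercontractivity [21, Ch. 10]. The degree-two coefficients of $f^2-1$ therefore give
$$1-\max_kQ_{lk}^2\le\sum_{k\ne k'}Q_{lk}^2Q_{lk'}^2\le C\eta .$$
Let $k(l)$ and $\sigma_l$ be the position and sign of an entry of largest modulus in row $l$ of $Q$. The variable $x'_{il}-\sigma_lx^0_{i,k(l)}$ takes values in $\{0,\pm2\}$ and has variance at most $C\eta$. It equals one value with probability at least $1-C\eta$. That value is $0$, because $\pm2$ would fix $x^0_{i,k(l)}$.

Since $Q$ is orthogonal, $l\mapsto k(l)$ is injective on the rows with $\max_kQ_{lk}^2>1/2$. Extend this assignment to a signed permutation $\Pi^*$. Entries with larger $\eta$ are controlled by Markov's inequality. By (4) and (6), the expected fraction of nonzero entries in $(X'-X\Pi^*)_J$ is at most $C\xi$.

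Finally, $J$ is a uniformly random subset of $G\setminus R$ of its size. Apply Hoeffding's inequality for sampling without replacement to all $2m^2$ signed pairs of columns. It extends the same bound to $G\setminus R$, with an extra error $O(\sqrt{\log m/n})=O(\xi)$.

Delete $R$ and all rows of weight above $\kappa m/2$. The expected number deleted is at most $r(\kappa)+Cn\xi/\kappa$, which is within the stated bound. ∎

**Completion of the proof.** Start with $\kappa=1$, $\Pi=I$, and all rows. Apply Lemma 3 until $\kappa\le\log^{-10}m$, stopping if more than $c_0n/2$ rows are lost. The expected total loss is
$$O\big(n/L+n\log\log m/\log^{1/5}m\big)=o(n).$$
By Markov's inequality, the hypothesis on $\mathcal E$ holds at every step.

After applying a signed permutation to $X'$, we thus have w.h.p. $X'_G=X_G+2E$, where $|G|=(1-o(1))n$. The matrix $E$ is ternary, and its rows have weight at most $w=m/\log^{10}m$.

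We claim that w.h.p. every such $E$ has rank below $\varrho=\lceil Cw\log m\rceil$. Fix $G$ and $E$ with $\varrho$ independent rows, indexed by $R$. Let $e_i$ be row $i$ of $E$. Equality of the Gram matrices gives
$$E_Rx_i=-(X_R+2E_R)e_i\qquad(i\in G\setminus R).$$
Given $P$ and $X_R$, this has probability at most $(1-p)^{\varrho n/4}$ by (F1). There are at most $2^n(2m+1)^{wn}$ pairs $(G,E)$, so the claim holds for large $C$.

Extend $E$ by zero rows and apply Lemma 2. After $o(n)$ further rows are deleted from $G$, the matrices $X_G$ and $X'_G$ differ in at most $k_0$ columns. These two sets of columns have equal Gram matrices, hence equal spans. By Lemma 1(b), they agree up to a signed permutation.

Thus $X'_G=X_G\Pi$ for a signed permutation $\Pi$. Every other row satisfies $X_G(x_i-\Pi x_i')=0$, and Lemma 1 gives $x_i=\Pi x_i'$. ∎

## Appendix D. Proofs of Propositions 3 and 4

For finitely supported integer random vectors $U,V$, the entropic Ruzsa distance is
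$$\mathrm d[U;V]=H(U'-V')-\tfrac12H(U)-\tfrac12H(V),$$
where $U',V'$ are independent with the laws of $U,V$. It is symmetric and satisfies the triangle inequality. We use two published results.

- The dilation inequality of [22] states that $\mathrm d[U;2V]\le5\,\mathrm d[U;V]$.
- The entropic Balog–Szemerédi–Gowers lemma [23, App. A] states that, for any coupling of $U,V$ and $T=U+V$,
$$\sum_t\Pr(T=t)\,\mathrm d[(U\mid T=t);(V\mid T=t)]\le3I(U;V)+2H(T)-H(U)-H(V).$$

**Lemma 4 (Growth of sums).** *Let $s,q\ge2$ be powers of two. Let $V_1,\dots,V_s$ be finitely supported integer random vectors, and put $\tau=\sum_kH(V_k)-H(V_1,\dots,V_s)$. Then*
$$H\Big(\sum_kV_k\Big)\ge\log_2s\,\Big(\frac1{21\,s\log_2q}\sum_kH(V_k\bmod q)-3\tau\Big).$$

**Proof of Lemma 4.** Let $t=\log_2q$. For an independent copy $U'$ of $U$, we have $H(U-qU')\ge H(U\bmod q)+H(U')$. Following the modulus-two argument of [22],
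$$H(U\bmod q)\le\mathrm d[U;qU]\le t\,\mathrm d[U;2U]\le5t\,\mathrm d[U;U]\le10t\,\mathrm d[U;V].$$

For coupled $U,V$, put $T=U+V$, $\iota=I(U;V)$, and $\Delta=H(T)-\frac12H(U)-\frac12H(V)$. Note that
$$\tfrac12I(U;T)+\tfrac12I(V;T)=\Delta+\iota\ge0.$$
Apply the first bound conditionally on $T$, and then use the Balog–Szemerédi–Gowers lemma. This gives
$$\tfrac12H(U\bmod q)+\tfrac12H(V\bmod q)\le10t(3\iota+2\Delta)+\Delta+\iota\le21t(\Delta+2\iota).$$

Take $U$ and $V$ to be the sums over the two halves of the family. Then $\iota\le\tau$. Conditioning on the other summands shows that $H(U\bmod q)\ge H(V_k\bmod q)-\tau$ for each $k$ in the first half, and likewise for $V$. Hence
$$\Delta\ge\frac1{21ts}\sum_kH(V_k\bmod q)-3\tau.$$
Induction on $\log_2s$ completes the proof. ∎

**Lemma 5 (One new node).** *Let $V$ be a finitely supported integer random matrix with rows $V_1,\dots,V_m$, and suppose that $H(V_k\mid Z)\le m$ for all $k$. Let $b\in\{0,1\}^m$ be independent of $(V,Z)$, with independent coordinates whose means lie in $[p,1-p]$. For large $m$ and a power of two $q\in[8,m^{1/10}]$,*
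$$H(V^\top b\mid b,Z)\ge c\,\frac{\log m}{m\log q}\,H(V\bmod q\mid Z)-m^{3/4}. \tag{7}$$
*If $V$ has entries in $\{0,1\}$, then also*
$$H(V^\top b\bmod q\mid b,Z)\ge c\,\frac{\log q}{m}\,H(V\mid Z)-m^{3/4}. \tag{8}$$

**Proof of Lemma 5.** Let $s\le m^{1/10}$ be a power of two, and order the rows at random. Let $e_j\in[0,m]$ be the entropy of the $j$-th row given $Z$, the order, and the earlier rows. This sequence is nonincreasing, so some $j\le\sqrt m$ satisfies $e_{j+1}-e_{j+s}\le s\sqrt m$.

Condition on $Z$, the order, and the first $j$ rows, and let $J$ index the next $s$ rows. The quantity $\tau$ of Lemma 4 for these rows has mean at most $s^2\sqrt m$. By subadditivity, their average entropy modulo $q$ has mean at least $H(V\bmod q\mid Z)/m-\sqrt m$.

Obtain $b'$ from $b$ by resampling the coordinates in $J$. Then
$$V^\top b-V^\top b'=\sum_{k\in J}(b_k-b_k')V_k. \tag{9}$$
Given also $b$ and $b'$, the conditional entropy of (9) is at most $2H(V^\top b\mid b,Z)$. Each coefficient in (9) is $\pm1$ with probability at least $p$, and multiplying by these coefficients cannot increase $\tau$. Lemma 4, with the largest permitted $s$, gives (7), since the errors are $O(m^{7/10}\log m)$.

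For (8), take $s=q/4$. The entries of (9) lie in $[-s,s]$, so they are determined by their residues modulo $q$. The conditional entropy of (9) is therefore at most $2H(V^\top b\bmod q\mid b,Z)$. Now apply Lemma 4 with modulus two. ∎

**Proof of Proposition 3.** Let $q=2^{\lceil\sqrt{\log m}\rceil}$. We process the subsets in turn. Let $Z_0$ contain the rows and walk counts of the earlier subsets, and let $b_1,b_2,\dots$ be the rows of the current block $B_k$. Define
$$Z_i=\big(Z_0,b_1,\dots,b_i,\{b_j^\top Db_l\}_{j<l\le i}\big),\qquad U_i=D[b_1\cdots b_i]\bmod q,$$
and put
$$f_i=H(D\mid Z_i),\qquad g_i=H(D\mid Z_i,U_i).$$
Then $H(U_i\mid Z_i)=f_i-g_i$, and $b_{i+1}$ is independent of $(D,Z_i)$.

Apply (7) with $V=D[b_1\cdots b_i]$ and $Z=Z_i$. Apply (8) with $V=D$ and $Z=(Z_i,U_i)$. With $a=c\sqrt{\log m}/m$, these give
$$f_{i+1}\le(1-a)f_i+ag_i+m^{3/4},\qquad g_{i+1}\le(1-a)g_i+m^{3/4}.$$
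Since $g_0=f_0$, induction yields
$$f_i\le\big[(1-a)^i+ia(1-a)^{i-1}\big]f_0+i\,m^{3/4}.$$
At $i=n_k$, the bracket is at most $(1+y_k)e^{-y_k}$. Iterating over $k$, with $H(D)\le m^2$ and $n\le m$, proves the claim. ∎

**Proof of Proposition 4.** Split the rows of $B$ into three nearly equal blocks $B_1,B_2,B_3$, and let $Z=(B_1,B_1DB_1^\top)$. For $C$ large enough, Proposition 3 and (F3) give
$$H(D\mid Z)\le m^2/\log^{11}m.$$
List all matrices whose posterior probability given $Z$ is at least $\exp(-m^2/\log^{10}m)$. The list has at most $\exp(m^2/\log^{10}m)$ members, and by Markov's inequality it w.h.p. contains $D$. We show that w.h.p. no other member $D+E$ satisfies $BEB^\top=0$.

Let $\varrho=\lceil m/\log^9m\rceil$. Given $P$, the blocks $B_2$ and $B_3$ are independent of $(D,Z)$. Fix $E$ of rank at least $2\varrho$. If $\operatorname{rank}(B_2E)<\varrho$, then all its rows lie in the span of some $\varrho$ of them. By (F1), this has probability at most $n^\varrho(1-p)^{\varrho n/4}$. Otherwise, again by (F1), $B_2EB_3^\top=0$ has probability at most $(1-p)^{\varrho n/4}$. Since $\varrho n\gg m^2/\log^{10}m$, a union bound excludes all list members with $\operatorname{rank}E\ge2\varrho$.

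If $\operatorname{rank}E<2\varrho$, Lemma 2 gives a set $J$ with $|J|\le k_0$ such that $E$ vanishes on $J^c\times J^c$. Let $Q$ be the orthogonal projection onto the complement of $\operatorname{span}B^J$. Then
$$0=QBEB^\top=QB^{J^c}E_{J^c}^{J}(B^J)^\top .$$
By Lemma 1(b), $B^J$ has full column rank, so $QB^{J^c}E_{J^c}^J=0$. Lemma 1(d), applied to each column, gives $E_{J^c}^J=0$. By symmetry, $E$ is supported on $J\times J$. Hence $B^JE_J^J(B^J)^\top=0$, and $E=0$. ∎
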